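# Bet on the Residuals: A Short Proof of the Suboptimality Bound for Federated Language Model Routers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model router predicts the accuracy and cost of each available model and sends a query to the one with the best trade-off. Askin et al. (2026) bound the suboptimality of routers fitted by least squares, locally or across clients, in terms of a coverage coefficient and a covering number. Their proof rests on four lemmas about martingales and sub-Gaussian noise. We replace these lemmas with one chain of inequalities, which bounds the exponential of the estimation error by a sum of products whose mean can be computed exactly. The only probabilistic tools are iterated conditioning and Markov's inequality. The proof allows adaptive logging and dependence between accuracy and cost, and it gives the explicit constant 16. We also show that the factor $c_{\max}$ in the original statement has to be read as $\max\{1,c_{\max}\}$.

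## 1 Introduction

Routers for large language models (LLMs) are trained on logs of past evaluations. A single client's log may contain few of the relevant query–model pairs, so clients can gain from training together. Askin et al. [1] quantify this gain. Their main bound (Theorem 5.3, stated formally in their appendix "Theory") says that empirical risk minimization (ERM) on a dataset $S$ loses utility of order at most

$$\Gamma(S)\sqrt{\log\bigl(2\mathcal N(1/|S|)/\delta\bigr)}$$

with probability $1-\delta$. Here $\Gamma(S)$ measures how well $S$ covers the test distribution, and $\mathcal N$ is the covering number of the estimator class.

Nearly all the work in that theorem goes into bounding the least-squares error at the logged points. The usual approach first proves a concentration inequality for each member of a cover and then transfers it to the minimizer. We instead begin with the minimizer and bound its error, deterministically, by a product of factors that are *affine* in the noise. The randomness is then handled by the fact that the noise has mean zero.

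**Contributions.** Section 2 discusses earlier proofs, and Section 3 fixes the setting.

- In Section 4 and Appendix A.1, **we give an elementary proof of the main bound of [1]**, for both local and federated training, with no added assumption.
- In Appendix A.2, **we correct the dependence on the cost range**. The printed inequality holds with constant 16 when $c_{\max}\ge1$, but no universal constant works as $c_{\max}\to0$.

The optimization guarantee and the K-means bound in [1] are separate results, which we do not treat.

## 2 Related Work

**Least squares on adaptive data.** Covering-number bounds on the in-sample error appear in Russo and Van Roy [2] and in Zhang [3, Theorem 13.15]. The proof in [1] adapts the latter to two outputs. Ziemann et al. [4] bound the expected error through the exponential moments of an offset process. For bounded scalar labels, Hu et al. [5, Appendix G.3] give a short argument using Markov's inequality and a finite union bound. The step from regression error to the loss of a greedy policy is standard [6], and we take it as in [1].

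**Products and betting.** The ingredients of our proof are known. The inequality $\log(1+u)\ge u-u^2$ drives the Prod algorithm of Cesa-Bianchi et al. [7]. Products of affine factors are the wealth processes of estimation by betting [8]. The closest work is that of Li and Jun [9], who bet on regression residuals in the direction of a competing predictor in order to define and analyze a new estimator. We use factors of the same form to analyze ordinary least squares. Enlarging each factor so that it dominates a whole ball of the cover is the upper-bracket device from likelihood theory [10, 11]. Our contribution is to combine these ideas into a short proof.

## 3 Problem Formulation

We use the setting of [1]. Let $\mathcal X$ be the set of query embeddings and $\mathcal M$ a finite pool of models. Evaluating a pair $z=(x,m)$ returns a random accuracy–cost vector $y$ in the rectangle

$$K=[0,1]\times[0,c_{\max}],$$

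with mean $f^\star(z)=(a(z),c(z))$. For a trade-off parameter $\lambda\ge0$, the utility is $U=a-\lambda c$.

The estimator class $\mathcal F=\{f_\theta=(a_\theta,c_\theta):\theta\in\Theta\}$ consists of $K$-valued functions. In [1] they are multilayer perceptrons, but the architecture plays no role. Each $\theta$ induces a router

$$\pi_\theta(x)\in\arg\max_{m\in\mathcal M}U_\theta(x,m),\qquad U_\theta=a_\theta-\lambda c_\theta .$$

Client $i$ has a dataset $\mathcal D_i$ of $D_i$ records $(z,y)$. The pooled dataset $\mathcal D$ has $D=\sum_iD_i$ records. An *ERM on $S$* is any minimizer over $\Theta$ of

$$\sum_{(z,y)\in S}\|f_\theta(z)-y\|^2,$$

where the norm is Euclidean. Local training is ERM on $\mathcal D_i$. Federated training weights the mean loss of client $i$ by $D_i/D$, so it is ERM on $\mathcal D$.

## 4 Theoretical Results

**Definition 4.1 (Suboptimality).** For a test distribution $P$ on $\mathcal X$, let

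$$\mathrm{Subopt}(\pi)=\mathbb E_{x\sim P}\Bigl[\max_{m}U(x,m)-U(x,\pi(x))\Bigr].$$

**Theorem 4.2 (Suboptimality, informal).** *Suppose $f^\star\in\mathcal F$, and let $\hat\theta$ be an ERM on $S=\mathcal D_i$ or $S=\mathcal D$. With probability at least $1-\delta$,*

$$\mathrm{Subopt}(\pi_{\hat\theta})\le16\max\{1,\lambda\}\max\{1,c_{\max}\}\,\Gamma(S)\sqrt{\log\frac{2\mathcal N(1/|S|)}{\delta}} .$$

Appendix A gives the definitions, the formal statement (Theorem A.4) and the complete proof. The idea is to let each estimator $f$ bet that the noise points in the direction $f-f^\star$. These bets are fair, so the total wealth of a finite cover is unlikely to be large. Yet an estimator that fits the data as well as $f^\star$ ends with wealth exponential in its squared error. That error must therefore be small.

**Comparison of the proofs.** The proof in [1] uses a martingale tail lemma, a moment bound for dependent sub-Gaussian coordinates, and a tail bound for the sum of squared noise. A fourth lemma combines them by passing from the minimizer to the cover and back. Boundedness lets one shorten this usual route, but the three steps on the left below remain.

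| Usual route, shortened for bounded noise | This proof |
|---|---|
| Bound a conditional moment generating function by Hoeffding's lemma or a variant | Use $1+u\ge e^{u-u^2}$ on the observed numbers |
| Build an exponential supermartingale with a data-dependent quadratic correction | Multiply factors whose conditional mean is a fixed constant |
| Transfer the noise term and the quadratic term from the cover to the minimizer | Add $1/(4n)$ to each factor; no quadratic term is discretized |

Both routes sum over a cover and apply Markov's inequality. Ours relies on bounded responses, which is a hypothesis of the routing theorem.

## 5 Conclusion

The suboptimality bound for local and federated routers follows from one deterministic estimate and one exact expectation. Because the estimate involves only inner products, the two outputs are treated together, and their dependence needs no separate argument.

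## Appendix A: Theory

**Setup and data model.** Fix $S=\mathcal D_i$ or $S=\mathcal D$, and list its records $(z_1,y_1),\dots,(z_n,y_n)$ in the order they were generated. The size $n\ge1$ is fixed, and all functions are measurable. We write $B=\sqrt{1+c_{\max}^2}\ge1$ for the diameter of $K$.

**Assumption A.1 (Unbiased evaluations).** For each $j$, we have $y_j\in K$ and

$$\mathbb E[y_j\mid z_1,y_1,\dots,z_{j-1},y_{j-1},z_j]=f^\star(z_j).$$

This holds in the model of [1], where each evaluation is a fresh draw given its query–model pair. Clients may have different query distributions, and the choice of $z_j$ may depend on earlier records.

**Assumption A.2 (Realizability).** $f^\star=f_{\theta^\star}$ for some $\theta^\star\in\Theta$.

### A.1 Sample complexity analysis

**Covering number.** Let $\mathcal N(\epsilon)$ be the least size of a set $G$ of functions such that each $f\in\mathcal F$ satisfies $\sup_z\|f(z)-g(z)\|\le\epsilon$ for some $g\in G$. We may take the members of $G$ to be $K$-valued, since clipping their coordinates does not increase these distances.

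**Coverage coefficient.** Define the in-sample errors $R_a,R_c,R\ge0$ by

$$R_a(\theta)^2=\sum_{j=1}^n\bigl(a_\theta(z_j)-a(z_j)\bigr)^2,\qquad R_c(\theta)^2=\sum_{j=1}^n\bigl(c_\theta(z_j)-c(z_j)\bigr)^2,\qquad R^2=R_a^2+R_c^2 .$$

Given $P$ and $\lambda$, write $\mathbb E_\pi h=\mathbb E_{x\sim P}\,h(x,\pi(x))$ and $\Pi=\{\pi_\theta:\theta\in\Theta\}$. The coefficient of [1] is

$$\Gamma(S)=\sup_{\pi\in\Pi,\ \theta\in\Theta}\max\left\{\frac{|\mathbb E_\pi(a-a_\theta)|}{R_a(\theta)},\ \frac{|\mathbb E_\pi(c-c_\theta)|}{R_c(\theta)}\right\},\tag{1}$$

with $0/0=0$ and $t/0=\infty$ for $t>0$. A bound containing an infinite $\Gamma(S)$ or $\mathcal N(1/n)$ is vacuous, so we take both to be finite.

**Lemma A.3 (In-sample error).** *Under Assumptions A.1 and A.2, for $\delta\in(0,1)$, with probability at least $1-\delta$ every ERM $\hat\theta$ on $S$ satisfies*

$$R(\hat\theta)^2\le16B^2\log\frac{2\mathcal N(1/n)}{\delta}.$$

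*Proof.* For a $K$-valued function $f$, put

$$u_j(f)=\frac{\langle y_j-f^\star(z_j),\ f(z_j)-f^\star(z_j)\rangle}{4B^2}.$$

Both vectors have norm at most $B$, so $|u_j(f)|\le1/4$. For $|u|\le1/4$ we have $e^{u-u^2}\le1+u$, because $\log(1+u)-u+u^2$ vanishes at $0$ and its derivative $u(1+2u)/(1+u)$ has the sign of $u$.

Write $\hat f=f_{\hat\theta}$ and $R=R(\hat\theta)$. Then

$$\sum_ju_j(\hat f)\ge\frac{R^2}{8B^2},\qquad\sum_ju_j(\hat f)^2\le\frac{R^2}{16B^2}.$$

The first inequality is $\sum_j\|\hat f(z_j)-y_j\|^2\le\sum_j\|f^\star(z_j)-y_j\|^2$ with the squares expanded. The second is Cauchy–Schwarz in each term.

Fix in advance a $K$-valued $1/n$-cover $G$ of size $\mathcal N(1/n)$. Some $g\in G$ is within $1/n$ of $\hat f$. Since $B\ge1$, it satisfies $u_j(\hat f)\le u_j(g)+1/(4n)$ for all $j$. All the factors below are positive, so

$$\exp\Bigl(\frac{R^2}{16B^2}\Bigr)\le\prod_{j=1}^ne^{u_j(\hat f)-u_j(\hat f)^2}\le\prod_{j=1}^n\bigl(1+u_j(\hat f)\bigr)\le\sum_{g\in G}\prod_{j=1}^n\Bigl(1+\frac1{4n}+u_j(g)\Bigr)=:W.\tag{2}$$

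For each fixed $g$, Assumption A.1 says that $u_j(g)$ has mean zero given $z_j$ and the earlier records. Taking conditional expectations from the last factor to the first gives

$$\mathbb EW=|G|\Bigl(1+\frac1{4n}\Bigr)^n\le e^{1/4}|G|<2|G|.$$

By Markov's inequality, $W\le2|G|/\delta$ with probability at least $1-\delta$. The variable $W$ does not depend on the choice of ERM, so taking logarithms in (2) proves the lemma. ∎

**Main bound.**

**Theorem A.4 (Suboptimality of local and federated ERM).** *Let $S=\mathcal D_i$ or $S=\mathcal D$, let $\delta\in(0,1)$, and suppose Assumptions A.1 and A.2 hold. With probability at least $1-\delta$, for every ERM $\hat\theta$ on $S$, every test distribution $P$ and every $\lambda\ge0$,*

$$\mathrm{Subopt}(\pi_{\hat\theta})\le8\sqrt{(1+\lambda^2)(1+c_{\max}^2)}\;\Gamma(S)\sqrt{\log\frac{2\mathcal N(1/|S|)}{\delta}} .$$

*The coefficient in front of $\Gamma(S)$ is at most $16\max\{1,\lambda\}\max\{1,c_{\max}\}$.*

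*Proof.* By (1) and Cauchy–Schwarz, every $\pi\in\Pi$ satisfies

$$|\mathbb E_\pi(U-U_{\hat\theta})|\le\Gamma(S)\bigl(R_a(\hat\theta)+\lambda R_c(\hat\theta)\bigr)\le\sqrt{1+\lambda^2}\,\Gamma(S)R(\hat\theta).$$

The routers $\pi^\star=\pi_{\theta^\star}$ and $\hat\pi=\pi_{\hat\theta}$ belong to $\Pi$, and they maximize $U$ and $U_{\hat\theta}$ respectively. Hence

$$\mathrm{Subopt}(\hat\pi)=\mathbb E_{\pi^\star}U-\mathbb E_{\hat\pi}U\le\mathbb E_{\pi^\star}(U-U_{\hat\theta})-\mathbb E_{\hat\pi}(U-U_{\hat\theta})\le2\sqrt{1+\lambda^2}\,\Gamma(S)R(\hat\theta).$$

Now apply Lemma A.3, whose event involves neither $P$ nor $\lambda$. The last claim follows from $1+t^2\le2\max\{1,t\}^2$ for $t\ge0$. ∎

**Remark A.5 (Recovering the statements of [1]).** Take $P$ and $\lambda$ to be the test distribution and trade-off parameter of client $i$. The choices $S=\mathcal D_i$ and $S=\mathcal D$ then give the two inequalities of the formal theorem in [1]. Taking $P$ to be the global test distribution gives its main-text version. As observed there, $\Gamma(\mathcal D)\le\Gamma(\mathcal D_i)$, because extra records can only enlarge the denominators in (1).

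### A.2 Dependence on the cost range

The statement in [1] has $C\,c_{\max}$, with $C$ universal, where ours has $16\max\{1,c_{\max}\}$. On any range $c_{\max}\ge c_0>0$, Theorem A.4 gives the printed inequality with $C=16/\min\{1,c_0\}$. A restriction of this kind is necessary, because cheap models still have noisy accuracy. The in-sample lemma of [1] also yields $\max\{1,c_{\max}\}$ when its noise parameters are substituted.

**Proposition A.6.** *For every $c_{\max}>0$ there is an instance satisfying Assumptions A.1 and A.2, with $\lambda=\Gamma(S)=\mathcal N(1/|S|)=1$, in which the ERM router has suboptimality $1/4$ with probability $1/2$.*

*Proof.* Take one client, one query $x$ and two models. All observed and predicted costs equal $c_{\max}$. For $\theta\in[0,1]$, let $a_\theta(x,1)=\theta$ and $a_\theta(x,2)=1/4$, and set $\theta^\star=1/2$. The dataset is a single evaluation of model 1, whose observed accuracy is $0$ or $1$ with equal probability.

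The function $f^\star$ alone is a $1$-cover of $\mathcal F$. In (1), the cost ratios are $0$. The accuracy ratio is $1$ when $\pi(x)=1$ and $\theta\ne1/2$, and it is $0$ otherwise. Thus $\Gamma(S)=1$.

With probability $1/2$ the observed accuracy is $0$. The unique ERM is then $\hat\theta=0$, whose router picks model 2 and loses $1/2-1/4=1/4$. ∎

At $\delta=1/4$, the printed inequality would require $C\,c_{\max}\sqrt{\log8}\ge1/4$ in this instance, which fails for small $c_{\max}$. For $c_{\max}\le1$, the coefficient in Theorem A.4 therefore has the best possible dependence on $c_{\max}$, up to a universal constant.
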